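# Worst-case guarantees for simulated annealing on multiple choice problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that ordinary simulated annealing, with geometric cooling and polynomially many steps, achieves worst-case guarantees of the kind associated with semidefinite programming. On every $k$-colorable graph with $n$ vertices and average degree $d$, it finds an independent set of expected size $\tilde\Omega(n/d^{1-2/(k+1)})$. The greedy guarantee is $n/(d+1)$, and semidefinite rounding has the exponent $1-2/k$. On regular graphs, annealing also beats the random assignment by a constant factor for MAX-$k$-CUT and for every other constraint satisfaction problem with two variables per constraint. No mixing or mean-field assumption is made. The proofs show that any distribution at which the chain nearly stalls obeys a stability inequality like that of a stable equilibrium of the associated ODE. We also prove the independent set bound for the ODE, and show that a polynomial loss in $d$ does occur, even on bipartite graphs.

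## 1 Introduction

Our subject is annealing for the multiple choice polynomial programming (MCPP) problem
$$
\min f(x),\qquad x=(x_1,\dots,x_n),\quad x_i\in\{e_1,\dots,e_q\}\subset\mathbb R^q,\tag{1.1}
$$
where $f$ is affine in each $x_i$. Write $\Phi_i=\partial f/\partial x_i$. Simulated annealing (SA) [12], in its heat-bath form, starts from a uniformly random point. At each step it picks $i$ uniformly and redraws $x_i$ from
$$
p_i(x)=\operatorname{softmax}(-\beta\Phi_i(x)),
$$
while the inverse temperature $\beta$ increases slowly. Shao and Wu [20] approximate the mean of this chain by the ODE
$$
\frac{\mathrm dy_i}{\mathrm dt}=-y_i+p_i(y),\tag{1.2}
$$
a form of mean-field annealing [18]. They give conditions under which an equilibrium yields a local optimum of (1.1). Their experiments on MAX-$k$-CUT come within a few percent of a specialized heuristic.

Local optimality does not account for such quality. Even in a $d$-regular bipartite graph, a locally optimal $k$-cut can be no better than a random one, and a maximal independent set can have only $n/(d+1)$ vertices. This raises the question of whether annealing for polynomial time guarantees substantially more than a local optimum.

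Few results address this question. SA is known to work for maximum matching [19] and for classes of spanning tree instances [21], which are polynomially solvable. Oveis Gharan and Vondrák [17] analyze an annealing-inspired local search for submodular maximization. For cliques and independent sets there are lower bounds, starting with Jerrum [9]. In particular, Chen, Mikulincer, Reichman and Wein [3] exhibit bipartite graphs on which SA, confined to independent sets and started from the empty set, finds only $O(n\log d/d)$ vertices under any schedule.

The closest positive result we know is due to Liu, Mohanty, Raghavendra, Rajaraman and Wu [14]. Using locally stationary distributions, they show that on triangle-free graphs of maximum degree $d$ the heat-bath chain finds independent sets of size $\Omega(n\log d/d)$ and cuts of relative size $1/2+\Omega(d^{-1/2})$. These gains over the trivial bounds are, respectively, logarithmic and vanishing as $d$ grows.

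We obtain a polynomial gain for independent sets and a constant gain for cuts.

1. **Independent sets (Theorem 4.1).** Apply SA to the usual penalty function $f(x)=\sum_{ij\in E}x_ix_j-\frac12\sum_ix_i$ on $\{0,1\}^n$. On every 3-colorable graph of large average degree $d$, it returns an independent set of expected size at least $n/d^{0.6}$. If the choice "$x_i=0$" is listed $\lceil\ln d\rceil$ times in (1.1), the size on $k$-colorable graphs is
$$
\Omega\!\left(\frac{n}{d^{\,1-2/(k+1)}\ln^3d}\right),\tag{1.3}
$$
which is $\tilde\Omega(n/\sqrt d)$ for $k=3$. The algorithm does not know $k$. The ODE attains the same exponent (Theorem 4.3).

2. **Quadratic problems (Theorem 5.1).** For every quadratic MCPP with bounded interactions on a regular graph, SA gains a constant over the random assignment whenever the optimum does. In particular, its approximation ratio for MAX-$k$-CUT is at least $1-1/k+c_k$, where $c_k>0$ is independent of the degree.

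For comparison, the semidefinite algorithm of Karger, Motwani and Sudan [10, 6] finds $\tilde\Omega(n/d^{1-2/k})$ vertices. Like theirs, our bound needs only a vector $k$-coloring, and under that hypothesis the exponent $1-2/k$ is optimal even as an existence statement [5]. So (1.3) is optimal up to replacing $k$ by $k+1$. The second result is an analogue, for SA on regular graphs, of Håstad's theorem that semidefinite programming beats the random assignment on all two-variable constraint problems [7].

The main tool is the residual $\psi_i=x_i-p_i(x)$, which is minus the vector field of (1.2) evaluated at the random state of the chain. When the chain nearly stalls, the residuals of non-adjacent sites are nearly uncorrelated. Their second-moment matrix is positive semidefinite, and it takes the place of the Hessian at a stable equilibrium of the ODE.

Several ingredients are borrowed. The use of entropy production in place of mixing follows [14]. Integration by parts against the residual is the Georgii–Nguyen–Zessin identity [16], and its second-order form is related to the Bochner-type identities of [2]. Testing a positive semidefinite matrix against a coloring goes back to Hoffman [8], and second-order conditions serve as certificates in low-rank optimization [15].

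Section 2 sets up the free entropy of the chain, and Section 3 proves the stability inequality for independent sets. Sections 4 and 5 contain the two applications. Section 6 discusses what remains open.

## 2 Simulated annealing as an ascent of the free entropy

It is convenient to merge repeated choices by giving each value $a$ a weight $\omega(a)>0$. Let $x^{i\to a}$ denote $x$ with $x_i$ replaced by $a$. Then
$$
p_i(x)(a)\propto\omega(a)\exp(-\beta f(x^{i\to a})),
$$
which does not depend on $x_i$. Let $P_i$ be the kernel that redraws $x_i$ from $p_i$. It preserves the Boltzmann distribution $\pi_\beta(x)\propto\omega(x)e^{-\beta f(x)}$, where $\omega(x)=\prod_i\omega(x_i)$.

The initial state $X_0$ has independent coordinates with law proportional to $\omega$. Step $s=1,\dots,S$ applies $\frac1n\sum_iP_i$ at inverse temperature
$$
\beta_s=\frac{e^{s\eta}}d,\qquad \eta=\frac{\ln(2d\ln d)}S\le\frac{2\ln d}S,\tag{2.1}
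$$
where $d\ge3$ is a degree bound. Thus $\beta_0=1/d$, $\beta_S=2\ln d$ and $\beta_s-\beta_{s-1}\le\eta\beta_s$. We write $X_s$ for the state after step $s$ and $\nu_s$ for its law.

**Definition 2.1.** Let $x$ have law $\nu$, let $H(\nu)$ be its Shannon entropy, and let $\hat p_i$ be the conditional law of $x_i$ given the other coordinates. The *free entropy* and the *dissipation* of $\nu$ are
$$
\mathcal F_\beta(\nu)=H(\nu)+\mathbb E[\ln\omega(x)-\beta f(x)],\qquad
\mathcal D_\beta(\nu)=\sum_i\mathbb E\,\mathrm{KL}(\hat p_i\,\|\,p_i).
$$

Let $\varepsilon_i=\mathbb E\|\hat p_i-p_i\|_{\rm TV}$, which equals the total variation distance between $\nu$ and $\nu P_i$. The Pinsker and Cauchy–Schwarz inequalities give
$$
\varepsilon:=\sum_i\varepsilon_i\le\sqrt{n\mathcal D_\beta(\nu)/2}.\tag{2.2}
$$

**Proposition 2.2.** *Put $F_s=\mathcal F_{\beta_s}(\nu_s)$, $\tilde F_s=\mathcal F_{\beta_s}(\nu_{s-1})$ and $\mathcal D_s=\mathcal D_{\beta_s}(\nu_{s-1})$. Then*
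$$
\tilde F_s=F_{s-1}-(\beta_s-\beta_{s-1})\,\mathbb Ef(X_{s-1}),\qquad F_s\ge\tilde F_s+\mathcal D_s/n.\tag{2.3}
$$

*Proof.* The identity follows from the definition. Up to a constant depending on $\beta$, the free entropy equals $-\mathrm{KL}(\nu\|\pi_\beta)$. The chain rule for relative entropy therefore gives
$$
\mathcal F_\beta(\nu P_i)-\mathcal F_\beta(\nu)=\mathbb E\,\mathrm{KL}(\hat p_i\|p_i).
$$
Average over $i$ and use the concavity of $\mathcal F_\beta$. ∎

**Remark 2.3.** The Metropolis rule proposes a value with probability proportional to $\omega$ and accepts it with probability $\min\{1,e^{-\beta\Delta f}\}$. If $\alpha$ is the smallest proposal probability, it moves to each value $a$ with probability at least $\alpha p_i(a)$. Its kernel is thus $\alpha P_i+(1-\alpha)P_i'$, where $P_i'$ preserves $\pi_\beta$ and so cannot decrease $\mathcal F_\beta$. Hence (2.3) holds with $\alpha\mathcal D_s$ in place of $\mathcal D_s$. Theorems 4.1 and 5.1 then hold for this rule with $1/\alpha$ times as many steps.

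## 3 Stability analysis

Let $G=(V,E)$ be a graph on $n$ vertices. Give each vertex one choice "in" and $r\ge1$ choices "out", and let $x_i\in\{0,1\}$ indicate "in". Equivalently, $\omega(0)=1$ and $\omega(1)=\lambda:=1/r$. Put
$$
|x|=\sum_ix_i,\qquad U(x)=\sum_{ij\in E}x_ix_j,\qquad f(x)=U(x)-\tfrac12|x|.
$$
The minimizers of $f$ are the maximum independent sets. In Sections 3 and 4 we identify $p_i$ and $\hat p_i$ with the probabilities they give to the value $1$. Then
$$
p_i=\frac{z_i}{1+z_i},\qquad z_i(x)=\lambda e^{\beta/2-\beta N_i(x)},\qquad N_i(x)=\sum_{j\sim i}x_j.
$$

**Definition 3.1** ([10]). For real $k\ge2$, a *vector $k$-coloring* of $G$ is a family of unit vectors $v_i$ with $v_i\cdot v_j\le-1/(k-1)$ for all $ij\in E$.

A proper $k$-coloring gives one, by sending the colors to the vertices of a regular simplex. Fix a vector $k$-coloring, which is used only in the analysis, and set
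$$
\ell=\frac{\ln(1+\lambda)}\lambda\in[\ln2,1),\qquad \theta=\frac{k-1}{k-1+2\ell}.\tag{3.1}
$$
Since $z_ie^{-\beta/2}\le\lambda$, concavity of the logarithm yields
$$
\ln(1+z_i)\ge\ln(1+z_ie^{-\beta/2})\ge\ell e^{-\beta/2}z_i.\tag{3.2}
$$
Since $\sum_ix_iN_i=2U$, we also have
$$
\mathcal F_\beta(\nu)=H(\nu)+\sum_i\mathbb E[x_i\ln z_i]+\beta\,\mathbb EU.\tag{3.3}
$$

We begin with the ODE, where the mechanism is easiest to see. The "in" coordinates $y\in(0,1)^n$ obey the closed system $\dot y_i=p_i(y)-y_i$. Write $\mathcal F_\beta(y)$ for the free entropy of the product measure with means $y$. Call an equilibrium *stable* if the Hessian of $\mathcal F_\beta$ is negative semidefinite there.

**Proposition 3.2.** *At a stable equilibrium $y$,*
$$
\beta U(y)\le\vartheta(\beta)\,\mathcal F_\beta(y),\qquad \vartheta(\beta):=\frac{k-1}{k-1+2\ell e^{-\beta/2}}.
$$

*Proof.* The negative of the Hessian is $\operatorname{diag}(1/(y_i(1-y_i)))$ plus $\beta$ times the adjacency matrix. Test it on each coordinate of the vectors $y_iv_i$ and sum. Since $y_i/(1-y_i)=z_i$, this gives
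$$
\frac{2\beta}{k-1}U(y)\le\sum_iz_i.
$$
At an equilibrium, (3.3) reads $\mathcal F_\beta(y)=\sum_i\ln(1+z_i)+\beta U(y)$. Now apply (3.2). ∎

Thus the energy term is at most a fixed fraction of the free entropy. The law of the chain can be far from every product measure, and also far from $\pi_\beta$. The next proposition shows that it satisfies such a bound nevertheless.

**Proposition 3.3.** *Let $\beta>0$ and $Z=1+e^{\beta/2}$. Every distribution $\nu$ on $\{0,1\}^n$ satisfies*
$$
\beta\,\mathbb EU\le\theta\big(\mathcal F_\beta(\nu)+\mathcal D_\beta(\nu)+(\beta+3)nZ\varepsilon\big).\tag{3.4}
$$

*Proof.* Use the rescaled residual
$$
\psi_i=(1+z_i)(x_i-p_i)=x_i-(1-x_i)z_i.
$$
If $g$ does not depend on $x_i$, conditioning on the other coordinates gives
$$
|\mathbb E[\psi_ig]|=|\mathbb E[(1+z_i)(\hat p_i-p_i)g]|\le Z\|g\|_\infty\varepsilon_i.\tag{3.5}
$$

Let $Y=\sum_i\psi_iv_i$, so that $\|Y\|\le nZ$, and let $\partial_iY=Y(x^{i\to1})-Y(x^{i\to0})$. We have $Y=Y(x^{i\to0})+x_i\partial_iY$ and $\psi_ix_i=x_i$. Therefore
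$$
0\le\mathbb E\|Y\|^2=\sum_i\mathbb E\big[\psi_i\,v_i\cdot Y(x^{i\to0})\big]+\sum_i\mathbb E\big[x_i\,v_i\cdot\partial_iY\big].\tag{3.6}
$$
By (3.5), the first sum is at most $nZ^2\varepsilon$.

For the second sum, note that changing $x_i$ from $1$ to $0$ multiplies $z_j$ by $e^\beta$ for $j\sim i$ and leaves every other $z_j$ unchanged. So at any $x$ with $x_i=1$,
$$
\partial_iY=(1+z_i)v_i+(e^\beta-1)\sum_{j\sim i}(1-x_j)z_jv_j.
$$
All coefficients are nonnegative, and Definition 3.1 gives
$$
\sum_ix_i\,v_i\cdot\partial_iY\le\sum_ix_i(1+z_i)-\frac{e^\beta-1}{k-1}\sum_j(1-x_j)z_jN_j.
$$
Substitute $x_i(1+z_i)=z_i+\psi_i$ and $(1-x_j)z_j=x_j-\psi_j$, and apply (3.5) with $g=1$ and with $g=N_j$. Then (3.6) becomes
$$
\frac{e^\beta-1}{k-1}\,(2\,\mathbb EU-nZ\varepsilon)\le\sum_i\mathbb Ez_i+(nZ^2+Z)\varepsilon.
$$
The right side is nonnegative, so we may replace $e^\beta-1$ by the smaller positive number $\beta e^{\beta/2}$. Multiply by $\ell e^{-\beta/2}$, and use (3.2), $k\ge2$ and $(nZ^2+Z)e^{-\beta/2}\le3nZ$. This gives
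$$
\frac{2\ell}{k-1}\,\beta\,\mathbb EU\le\sum_i\mathbb E\ln(1+z_i)+(\beta+3)nZ\varepsilon.\tag{3.7}
$$

It remains to compare the right side with the free entropy. Let $h$ be the binary entropy function. Conditioning reduces entropy, so the chain rule gives $H(\nu)\ge\sum_i\mathbb Eh(\hat p_i)$. Moreover,
$$
h(\hat p_i)+\hat p_i\ln z_i=\ln(1+z_i)-\mathrm{KL}(\hat p_i\|p_i).
$$
Inserting both facts in (3.3), we get
$$
\mathcal F_\beta(\nu)\ge\sum_i\mathbb E\ln(1+z_i)-\mathcal D_\beta(\nu)+\beta\,\mathbb EU.
$$
Together with (3.7) and $1/\theta=1+2\ell/(k-1)$, this proves (3.4). ∎

## 4 Application to independent sets

### 4.1 The annealing chain

Deleting one endpoint of each edge inside $\{i:x_i=1\}$ leaves an independent set of size at least $|x|-U(x)$. This is the only rounding we use.

If the error terms are ignored, (2.3) and (3.4) say that $\mathrm dF/\mathrm d\ln\beta\ge-\theta F$. Cooling by a factor of about $d$ should then reduce the free entropy by a factor of at most about $d^\theta$. In the proof, the dissipation in (2.3) pays for the error terms.

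**Theorem 4.1.** *Let $G$ be a vector $k$-colorable graph with $n$ vertices and average degree at most $d$, where $d\ge3$. Run SA with schedule (2.1) and $S\ge50\,r\,n^3d^3\ln^4d$. Then, with $\theta$ as in (3.1),*
$$
\mathbb E\big[|X_S|-U(X_S)\big]\ge\frac n{2r\ln d}\left(\frac1{2(2d\ln d)^\theta}-\frac2d\right).\tag{4.1}
$$

*Proof.* Since $\beta_0|E|\le n/2$ and $f\le U$,
$$
F_0\ge n\ln(1+\lambda)-\frac n2\Big(\frac\lambda{1+\lambda}\Big)^2\ge\lambda n\Big(\ln2-\frac18\Big)\ge\frac{\lambda n}2.\tag{4.2}
$$

Along the schedule, $\beta+3\le5\ln d$ and $Z\le4d/3$. By (2.2), the last term in the bracket of (3.4) is at most $M\sqrt{\mathcal D_\beta(\nu)}$, where $M=5n^{3/2}d\ln d$. Apply Proposition 3.3 to $\nu_{s-1}$ at $\beta_s$ and use the identity in (2.3):
$$
\tilde F_s\ge F_{s-1}-\eta\beta_s\,\mathbb EU(X_{s-1})\ge F_{s-1}-\eta\theta\tilde F_s-\eta\mathcal D_s-\eta M\sqrt{\mathcal D_s}.
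$$
Since $\eta\le1/(2n)$, the inequality in (2.3) now gives
$$
(1+\eta\theta)F_s\ge F_{s-1}+\frac{\mathcal D_s}{2n}-\eta M\sqrt{\mathcal D_s}\ge F_{s-1}-\frac{n\eta^2M^2}2.
$$
We have $(1+\eta\theta)^S\le(2d\ln d)^\theta$ and
$$
\frac{Sn\eta^2M^2}2\le\frac{50n^4d^2\ln^4d}S\le\frac{\lambda n}d.
$$
Iterating, we obtain
$$
F_S\ge\frac{\lambda n}{2(2d\ln d)^\theta}-\frac{\lambda n}d.\tag{4.3}
$$

Finally, the Gibbs variational inequality gives, for every $\nu$,
$$
H(\nu)+\ln(\lambda/d)\,\mathbb E|x|\le n\ln(1+\lambda/d)\le\lambda n/d.
$$
Since $\beta_S=2\ln d$, it follows that
$$
\mathcal F_{\beta_S}(\nu)\le\frac{\lambda n}d+2\ln d\cdot\mathbb E\big[|x|-U(x)\big].\tag{4.4}
$$
Combining (4.3) and (4.4) proves (4.1). ∎

For $r=1$ the exponent is $\theta=(k-1)/(k-1+2\ln2)$. This is less than $0.42$ for $k=2$ and less than $0.591$ for $k=3$. In general $\ell\ge1-\lambda/2$, so
$$
\theta\le\frac{k-1}{k+1}+\frac1{kr}.
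$$
Taking $r=\lceil\ln d\rceil$ gives (1.3) for fixed $k$ and large $d$.

**Remark 4.2.** Repeatedly removing the set found by SA colors a $k$-colorable graph of maximum degree $d$ with $O(d^{1-2/(k+1)}\ln^3d\,\ln n)$ colors, with high probability. For $k=3$, one can first 2-color and remove neighborhoods of size at least $n^{2/3}$, following Wigderson [22]. The total is then $\tilde O(n^{1/3})$ colors. This is fewer than the $\tilde O(n^{4/11})$ of the combinatorial algorithm in [11], although semidefinite methods do much better [4].

### 4.2 The ODE approach

As in [20], we integrate the ODE to an equilibrium at each temperature and use it as the next initial value. We add a small perturbation so that the trajectory does not rest at a saddle point.

Precisely, let $y^{-1}_i=\lambda/(1+\lambda)$. For $s=0,\dots,S$, let $y^s$ be the limit of the solution at $\beta_s$ started from a random perturbation of $y^{s-1}$. The perturbed point is required to have a density, to lie in $(0,1)^n$, and to lower $\mathcal F_{\beta_s}$ by at most $\zeta=\lambda n/(d(S+1))$.

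**Theorem 4.3.** *Let $G$ be as in Theorem 4.1 and let $S\ge24\ln^2d$. Almost surely all the limits exist, and*
$$
|y^S|-U(y^S)\ge\frac n{2r\ln d}\left(\frac1{8d^\theta\ln d}-\frac2d\right).
$$
*Greedy rounding of the multi-affine function $|y|-U(y)$ gives an independent set at least this large.*

*Proof.* We first check convergence. A trajectory stays in a compact subset of $(0,1)^n$, because $p_i$ is bounded away from $0$ and $1$. Since $\partial_i\mathcal F_\beta=\ln z_i-\ln\frac{y_i}{1-y_i}$, the mean value theorem gives $\dot y_i=m_i\,\partial_i\mathcal F_\beta$, with $m_i$ between two positive constants. A precompact trajectory that ascends a real-analytic function in this way converges, by Łojasiewicz's theorem in the form of [1, Theorem 2.2].

The limit is an equilibrium, and the Jacobian there is $\operatorname{diag}(y_i(1-y_i))\nabla^2\mathcal F_\beta$. It has a positive eigenvalue unless the equilibrium is stable. For a diffeomorphism, the points whose orbits converge to fixed points with an eigenvalue of modulus greater than one form a null set [13, Theorem 2]. Applied to the time-one map, this shows that every $y^s$ is almost surely stable.

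Write $F_s=\mathcal F_{\beta_s}(y^s)$, which is nonnegative. Proposition 3.2 and $\eta\le1/4$ give
$$
F_{s+1}\ge\big(1-(e^\eta-1)\vartheta(\beta_s)\big)F_s-\zeta\ge e^{-\eta\vartheta(\beta_s)-3\eta^2}F_s-\zeta.
$$
The function $\vartheta$ is increasing and satisfies $\vartheta(\beta)\le\min\{1,\theta+\beta/8\}$. Hence
$$
\eta\sum_{s=0}^{S-1}\vartheta(\beta_s)\le\int_{1/d}^{2\ln d}\vartheta(\beta)\frac{\mathrm d\beta}\beta\le\theta\ln d+\frac18+\ln(2\ln d).
$$
Also $3S\eta^2\le1/2$ and $e^{-5/8}>1/2$. Starting from (4.2), we get $F_S\ge\lambda n/(8d^\theta\ln d)-\lambda n/d$. Apply (4.4) to the product measure with means $y^S$. ∎

### 4.3 A polynomial loss on bipartite graphs

For $k=2$ the semidefinite exponent $1-2/k$ vanishes, whereas $\theta$ is positive. This difference is a property of SA and not an artifact of the proof.

**Proposition 4.4.** *There is $c>0$ such that, for all large $d$, some bipartite graph with $d$ vertices on each side has the following property. If $n=2d$, $r=1$ and $n^3\le S\le\exp(n^{1/20})$, then $\mathbb E|X_S|\le n/d^c$.*

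*Proof.* Fix a small constant $a\in(0,0.1]$ and let $m=\lfloor\frac12\ln d\rfloor$. Split each side into levels $1,\dots,m$, so that $\lceil de^{-at}\rceil$ of its vertices lie above level $t$, for $0\le t<m$. Join vertices on opposite sides, at levels $t<t'$, independently with probability $e^{-t}$. Put $d_t=de^{-(1+a)t}\ge d^{0.45}$. By Chernoff's bound we can fix an outcome in which every vertex of level $t$ has

- (i) at most $2d_t$ neighbors at higher levels;
- (ii) at most $4ad_{t'}$ neighbors at each level $t'<t$;
- (iii) at least $\frac12d_te^{-a(t'-t)}$ neighbors above level $t'$, for $t\le t'<m$.

At step $s$, call a vertex of level $t$ *blocked* if $t<m$ and $\beta_sd_t>1$, and *free* otherwise. The set of free vertices shrinks as $s$ grows. If level $t$ is blocked and $t'$ is the highest blocked level, then $\beta_sd_t>e^{(1+a)(t'-t)}\ge e^{2a(t'-t)}$. By (iii), each vertex of level $t$ then has at least $\frac12\max\{\sqrt{d_t/\beta_s},\,d^{0.45}\}$ free neighbors.

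We compare $X$ with two processes $X^-$ and $X^+$, both started at $X_0$. Each step updates the same vertex in all three processes, setting it to $1$ when a common uniform random number falls below a threshold. The threshold is $p_i$ for $X$ and $1/22$ for $X^-$. For $X^+$ it is $1$ at level $m$, and $\varphi(\beta_sd_t)$ at level $t<m$, where
$$
\varphi(y)=\min\{1,2e^{-\sqrt y/200}\}.
$$

Except with probability $Sne^{-n}$, every vertex is chosen in every window of $n^2$ consecutive steps. Condition on such a sequence of choices. At any fixed time the coordinates of $X^-$ are then independent, and so are those of $X^+$. A coordinate of $X^-_{s-1}$ has mean at least $1/22$. A coordinate of $X^+_{s-1}$ at level $t<m$ has mean at most $\varphi(\beta_sd_t/2)$. Indeed, $\beta$ at most doubles in $n^2$ steps, and for $s\le n^2$ this bound equals $1$.

We claim that, for each $s$ and $i$, each of the following fails with probability at most $\exp(-\Omega(d^{0.1}))$.

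- (a) If $i$ is blocked, at least a fraction $1/44$ of its free neighbors equal $1$ in $X^-_{s-1}$.
- (b) At most $1/\beta_s$ of the neighbors of $i$ at lower levels equal $1$ in $X^+_{s-1}$.

Statement (a) is Chernoff's bound. For (b), property (ii) bounds the expected count by
$$
\frac{4a}{\beta_s}\sum_{t<m}\beta_sd_t\,\varphi(\beta_sd_t/2).
$$
The numbers $\beta_sd_t$ form a geometric sequence with ratio $e^{-(1+a)}$, so the sum is bounded by an absolute constant. We choose $a$ so that the expected count is at most $1/(6\beta_s)$. If $\beta_s\le d^{-0.2}$, Chernoff's bound gives a failure probability of at most $2^{-1/\beta_s}$. Otherwise $\beta_sd_t\ge d^{0.2}$ for all $t$, and a union bound shows that $X^+_{s-1}$ vanishes below level $m$ with the required probability.

Suppose that (a) and (b) hold for all $s$ and $i$. We show by induction that $X_s\le X_s^+$ everywhere, and that $X_s\ge X_s^-$ on the vertices free at step $s$. If the updated vertex $i$ is free, then (i) and (b) give $\beta_sN_i\le3$, so $p_i\ge1/22$, while the threshold of $X^+$ is $1$. If $i$ is blocked, then (a) gives $N_i\ge\max\{1,\sqrt{d_t/\beta_s}/88\}$, so $p_i\le e^{-\beta_sN_i/2}\le\varphi(\beta_sd_t)$. In both cases the inequalities persist.

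Thus, with probability $1-o(1/n)$, the final state vanishes below level $m$. That level has $O(d^{1-a/2})$ vertices. ∎

## 5 Application to quadratic MCPP and MAX-$k$-CUT

We return to $q$ equally weighted choices, with $\omega=1/q$. Let
$$
f(x)=\sum_{ij\in E}f_{ij}(x_i,x_j),\qquad 0\le f_{ij}\le1,\tag{5.1}
$$
and let $\bar f$ be the mean of $f$ under a uniformly random assignment. In this section, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $q$.

**Theorem 5.1.** *There are $c_q,C_q>0$ with the following property. Let $G$ have maximum degree at most $d$, where $d\ge3$, and run SA on (5.1) with schedule (2.1). Then $\mathbb Ef(X_S)\le\bar f$. If moreover $\min f\le\bar f-\gamma nd$ for some $\gamma>0$, and $S\ge C_q\gamma^{-7/2}n^3\ln d$, then*
$$
\mathbb Ef(X_S)\le\bar f-c_q\gamma^{7/2}nd.
$$

*Proof.* Let $u=(1/q,\dots,1/q)$, and let $\Pi$ be the orthogonal projection onto $u^\perp$. After subtracting $\bar f$, we can write $f=f_1+f_2$ with
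$$
f_1=\sum_ib_i\cdot x_i,\qquad f_2=\sum_{ij\in E}x_i^\top A_{ij}x_j.
$$
Here $b_i=\Pi b_i$, $\|b_i\|\le Cd$, $A_{ij}=A_{ji}^\top=\Pi A_{ij}\Pi$ and $\|A_{ij}\|\le C$. The local field satisfies
$$
\Phi_i=b_i+\sum_{j\sim i}A_{ij}x_j,\qquad \beta\Phi_i=-\Pi\ln p_i,\tag{5.2}
$$
where the logarithm is taken entrywise. Put $w_s=-\mathbb Ef(X_s)$, and let $K_s$ be the relative entropy of $\nu_s$ with respect to the uniform law. Then $F_s=\beta_sw_s-K_s$.

**Step 1: choosing a good time.** By (2.3),
$$
F_s/\beta_s\ge w_{s-1}-K_{s-1}/\beta_s\ge F_{s-1}/\beta_{s-1}.
$$
Since $F_0=0$, it follows that
$$
0\le F_s\le\beta_sw_S,\qquad 0\le K_s\le\beta_sw_s.\tag{5.3}
$$
This proves the first assertion. For the second, set $\delta=\max\{w_S/(nd),\,\eta n^3\}$. It suffices to prove $\delta\ge c\gamma^{7/2}$, because a large $C_q$ makes $\eta n^3$ smaller than this. Note that $\gamma\le1/2$, and that we may assume $\eta\le1/4$.

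Fix $\bar\beta\in[2/d,1]$, and consider the steps with $\beta_s\in(\bar\beta/2,\bar\beta]$. Their increments $\beta_s-\beta_{s-1}$ add up to at least $\bar\beta/4$. Summing (2.3) over these steps and using (5.3) gives
$$
\sum_s\big((\beta_s-\beta_{s-1})w_{s-1}+\mathcal D_s/n\big)\le\bar\beta\,\delta nd.
$$
So one of them satisfies
$$
w_{s-1}+\frac{\mathcal D_s}{n(\beta_s-\beta_{s-1})}\le4\delta nd.
$$
For this step, take expectations under $\nu=\nu_{s-1}$, and write $\beta=\beta_s$, $\kappa=\beta d\ge1$ and $w=w_{s-1}$. Let $m_i=\mathbb Ex_i-u$, and let $m,b\in\mathbb R^{nq}$ collect the vectors $m_i,b_i$. Superadditivity of relative entropy and Pinsker's inequality give $\|m\|^2\le2K_{s-1}$. With (2.2) and (5.3), we obtain
$$
w\le4\delta nd,\qquad\|m\|^2\le8\kappa\delta n,\qquad\varepsilon^2\le2\kappa\delta\,\eta n^3\le2\kappa\delta^2.\tag{5.4}
$$

**Step 2: the distance of $p_i$ from uniform.** Let $Q=\frac1n\sum_i\mathbb E\|p_i-u\|^2$ and $L=\|b\|/(d\sqrt n)$. By (5.2),
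$$
-\beta\,p_i\cdot\Phi_i=(p_i-u)\cdot(\ln p_i-\ln u)\ge\|p_i-u\|^2.
$$
On the other hand,
$$
-\sum_i\mathbb E[x_i\cdot\Phi_i]=-\mathbb E[f_1+2f_2]=2w+b\cdot m.
$$
Replacing $x_i$ by $p_i$ on the left changes the sum by at most $Cd\varepsilon$. Hence (5.4) gives
$$
Q\le C\kappa^{3/2}(\delta+L\sqrt\delta).\tag{5.5}
$$

To bound $L$, take $\bar\beta=2/d$. Then $\kappa\le2$ and $\|\beta\Phi_i\|\le C$, so the entries of $p_i$ are bounded below. By (5.2), $\|\beta\Phi_i\|\le C\|p_i-u\|$. We have $b_i=\mathbb E\Phi_i-\sum_{j\sim i}A_{ij}m_j$, and the block matrix $(A_{ij})$ has norm at most $Cd$. Therefore
$$
L^2\le C(Q+\delta)\le C(\delta+L\sqrt\delta),
$$
so $L\le C\sqrt\delta$. Since $L$ does not depend on $\bar\beta$, (5.5) becomes
$$
Q\le C\kappa^{3/2}\delta\qquad\text{for every }\bar\beta\in[2/d,1].\tag{5.6}
$$

Let $x^*$ minimize $f$. Then $|f_1(x^*)|\le Lnd\le C\sqrt\delta\,nd$. If this bound exceeds $\gamma nd/2$, then $\delta\ge c\gamma^2$ and we are done. We may therefore assume
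$$
f_2(x^*)\le-\gamma nd/2.\tag{5.7}
$$

**Step 3: stability.** For an ordered pair $(i,j)$ of adjacent vertices, let $\mu^a=p_j(x^{i\to e_a})$ and
$$
R_{ij}=\|p_i-u\|+\sum_ap_i(a)\|\mu^a-u\|.
$$
The expectation of the sum over $a$ is the expectation of $\|p_j-u\|$ under $\nu P_i$. Hence
$$
\sum_{(i,j)}\mathbb ER_{ij}\le Cnd(\sqrt Q+\varepsilon).\tag{5.8}
$$

We next show that
$$
\beta\|A_{ij}\|\le CR_{ij}.\tag{5.9}
$$
Since $\beta\le1$, this is clear unless $R_{ij}$ is below a small constant. In that case $p_i(a)\ge1/(2q)$ and $\|\mu^a-u\|\le2qR_{ij}$ for every $a$. By (5.2), $\|\beta\Phi_j(x^{i\to e_a})\|\le CR_{ij}$. Subtracting the average over $a$ and using $A_{ji}u=0$ gives $\beta\|A_{ji}e_a\|\le CR_{ij}$, which proves (5.9).

Let $\mu=p_j(x^{i\to u})$. By (5.9), $\|\mu^a-\mu\|\le CR_{ij}$ for all $a$, and hence $\|\mu-u\|\le CR_{ij}$. At the point where softmax takes the value $\mu$, its Jacobian is $\operatorname{diag}(\mu)-\mu\mu^\top=\Pi/q+O(R_{ij})$. Taylor's formula and (5.9) give
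$$
\mu^a-\mu=-\frac\beta qA_{ji}e_a+O(\beta R_{ij}).\tag{5.10}
$$

Now test the residuals against the optimum. Put $\psi_i=x_i^*\cdot(x_i-p_i)\in[-1,1]$, so that $\sum_{i,j}\mathbb E[\psi_i\psi_j]\ge0$. In the $(i,j)$ term, replace $\nu$ by $\nu P_i$. The total change is at most $2n\varepsilon$. Each diagonal term is at most $1$. If $j\ne i$ is not adjacent to $i$, then $\psi_j$ does not depend on $x_i$, and the term vanishes.

For adjacent $i$ and $j$, use $\sum_ap_i(a)(e_a-p_i)=0$. The term is then the expectation of
$$
-\sum_ap_i(a)\,\big[x_i^*\cdot(e_a-p_i)\big]\big[x_j^*\cdot(\mu^a-\mu)\big]=\frac\beta{q^2}\,x_i^{*\top}A_{ij}x_j^*+O(\beta R_{ij}).
$$
The equality follows by inserting (5.10) and replacing $p_i$ by $u$. Sum over all pairs, use (5.7) and (5.8), and divide by $\kappa n$:
$$
\frac\gamma{q^2}\le\frac1\kappa+C(\sqrt Q+\varepsilon).\tag{5.11}
$$

**Step 4: choosing the temperature.** Take $\bar\beta=\min\{1,4q^2/(\gamma d)\}$, so that $\kappa\le4q^2/\gamma$. If $\bar\beta<1$, then $1/\kappa\le\gamma/(2q^2)$, and (5.11) gives
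$$
\gamma\le C(\sqrt Q+\varepsilon).
$$
If $\bar\beta=1$, then $\beta\ge1/2$, and the same bound follows from (5.7), (5.8) and (5.9). By (5.4) and (5.6),
$$
\gamma\le C\big(\gamma^{-3/4}\sqrt\delta+\gamma^{-1/2}\delta\big).
$$
Hence $\delta\ge c\gamma^{7/2}$. ∎

**Corollary 5.2.** *Consider a constraint satisfaction problem on a $d$-regular graph, $d\ge3$, in which each edge accepts a fraction $\alpha\in(0,1)$ of the $q^2$ pairs of values. With $Cn^3\ln d$ steps, SA has expected approximation ratio at least $\alpha+c$. In particular, for MAX-$k$-CUT the ratio is at least $1-1/k+c_k$, where $c_k>0$ depends only on $k$.*

*Proof.* Let $f_{ij}$ indicate a violated constraint. By Theorem 5.1, SA satisfies at least $\alpha|E|$ constraints in expectation. If the optimum is at most $\frac{1+\alpha}2|E|$, the ratio is therefore at least $2\alpha/(1+\alpha)$. Otherwise the second assertion of the theorem applies with $\gamma=(1-\alpha)/4$. Since $q^{-2}\le\alpha\le1-q^{-2}$, the gain in both cases is bounded below in terms of $q$. ∎

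## 6 Conclusion and discussion

Polynomial-time annealing guarantees much more than local optimality. It gains a power of the degree over the greedy bound for independent sets in colorable graphs, and a constant over the random assignment for quadratic MCPP on regular graphs. The mean-field approximation behind (1.2) plays no role in these conclusions, because the chain satisfies stability inequalities of its own.

Several quantitative questions are left open. We have not determined the exact worst-case exponent of SA. For vector $k$-colorable graphs and large $r$ it lies between $1-2/k$ and $1-2/(k+1)$, and Proposition 4.4 shows that the lower value is not attained for $k=2$ and $r=1$. The constants and the power $7/2$ in Theorem 5.1 have not been optimized, nor have the running times. That theorem is useful only when the average and maximum degrees are comparable. It would also be interesting to find out which polynomials of higher degree admit similar guarantees.
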